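\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[title]{appendix}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{de}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\NH}{\mathcal{N}_H}
\newcommand{\NS}{\mathcal{N}_S^\lambda}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\prf}[1]{\par\medskip\noindent{\bf #1.} }
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{On the Rate of Convergence of Softmax Transformers to Hardmax Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
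Expressivity results for Transformers are often proved for hardmax attention and then transferred to softmax attention by sending a scaling parameter $\lambda$ to infinity. On continuous domains, the cost of this transfer in the uniform norm has been quantified only for particular constructions. In this paper, we determine the worst case. If a softmax Transformer with $L$ blocks converges uniformly on $[0,1]^{n\times T}$ to the hardmax Transformer with the same weights, then accuracy $\epsilon$ is reached once $\lambda$ is a tower of $nT(L-1)$ exponentials in a power of $1/\epsilon$, whatever the width and the number of heads. This height is exact: an explicit network of width $\OO(n)$ attains it. Thus uniform convergence is always polynomially fast for one block, whereas two blocks of constant width can require a tower as high as the sequence is long. We also show that polynomial rates return if the error is measured in $L^p$, or if the network is replaced by the median of $2nT+3$ shifted copies of itself.
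\end{abstract}

\section{Introduction}

Transformer networks~\cite{vaswani} combine the tokens of a sequence through softmax attention, but much of what is known about their expressive power was first established for hardmax attention, which averages only over the keys of highest score. Universal approximation~\cite{yun} and Turing completeness~\cite{perez} are prominent examples. The two mechanisms are connected by a scaling parameter: when all scores are multiplied by $\lambda$ and $\lambda\to\infty$, softmax tends to hardmax.

For a finite set of inputs this limit is well understood. Distinct scores are then separated by a fixed gap, and the error decays exponentially in $\lambda$~\cite{yang}. On a continuous domain, scores can be arbitrarily close without being equal, and this argument is unavailable. Gu, Yang and Zhou~\cite{gu} nevertheless obtained uniform estimates. They built hardmax Transformers $\NH$ that represent maxout networks and continuous piecewise linear (CPWL) functions exactly. For each construction they proved that the softmax network $\NS$ with the same weights has uniform error $\epsilon$ already when $\lambda$ is of order $1/\epsilon$.

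The same rate appears in all of their approximation theorems, at every depth and rank, which suggests a question about Transformers in general:
\begin{quote}
\emph{If $\NS$ converges uniformly to $\NH$, how large must $\lambda$ be to reach accuracy $\epsilon$?}
\end{quote}
A polynomial answer would be natural, since $\NH$ is piecewise affine, its scores are piecewise quadratic, and softmax is exponentially accurate away from ties. We show that this expectation is correct for one block and fails for every larger depth. Our results are the following.

\begin{itemize}
\item We bound the scaling parameter of every uniformly convergent network. For $L$ blocks and a compact semialgebraic domain of dimension $N$, a tower of $N(L-1)$ exponentials in a power of $1/\epsilon$ suffices. The height does not depend on the embedding dimension, the number of heads or the feedforward width.

\item We show that this height is optimal on $[0,1]^{n\times T}$ for all $n,L\ge1$ and $T\ge2$. Our example has error of exact order $1/\log^{(nT(L-1))}\lambda$, where $\log^{(j)}$ is the $j$-fold iterated logarithm. Its blocks have width $\OO(n)$ and small integer weights that do not depend on $T$.

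\item We give two ways to recover a polynomial rate. In $L^p$, every network converges at the sharp rate $(\lambda^{-1}\log\lambda)^{1/(2p)}$. In the uniform norm, every continuous hardmax Transformer is approximated by a slightly larger softmax Transformer with $\lambda=\OO(\epsilon^{-2}\log(1/\epsilon))$.
\end{itemize}

\subsection{Related Works}

\paragraph{From hardmax to softmax.}
Edelman et al.~\cite{edelman} compared the two activations in terms of the gap between scores. Yang et al.~\cite{yang} propagated such estimates through arbitrary multi-layer networks, and Svete et al.~\cite{svete} used them at finite precision. For continuous inputs, Petit et al.~\cite{petit} studied the hardmax limit of one attention layer under an input density. Rastegar~\cite{rastegar} derived rates for the risk of softmax routing in mixtures of experts under a margin condition. These works either exclude near-ties or average over them. The closest work to ours is~\cite{gu}, whose estimates are uniform across ties but concern specific weights. We treat arbitrary weights and assume no gap.

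\paragraph{Tame geometry of neural networks.}
Networks built from exponentials have strong finiteness properties, which have been used to bound the VC dimension of sigmoid networks~\cite{km} and of Transformers~\cite{dooley}. Iterated exponentials are also familiar in this setting. By van den Dries and Miller~\cite{dm94}, every function of one variable definable in the real exponential field is eventually bounded by one. This implies that \emph{some} finite tower suffices in our problem. Grigoriev~\cite{grigoriev} proved iterated exponential deviation bounds for Pfaffian networks of one variable. In several variables, the exponential {\L}ojasiewicz inequality (see~\cite{lms} and the survey~\cite{gv}) involves a tower whose height is the length of the Pfaffian chain. For a Transformer, this length counts all of its up to $LH(T+1)^2$ exponentials, where $H$ is the number of heads.

Our upper bound uses two ideas from Wilkie's model completeness proof~\cite{wilkie}: reduction to nonsingular solutions, and the valuation inequality. We combine them with a block-by-block count of growth orders, which gives a height that is independent of the width and exact. We know of no earlier Transformer that converges uniformly at a slower than polynomial rate.

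\subsection{Organization of This Paper}

Section~\ref{sec:pre} fixes the notation and the model. Section~\ref{sec:uniform} states the matching bounds for uniform convergence and sketches their proofs. Section~\ref{sec:poly} gives the two polynomial rates, and Section~\ref{sec:concl} concludes. The appendices contain the full proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

\begin{itemize}
\item We write $[n]=\{1,\dots,n\}$, and $\ind{\cdot}$ for the indicator of a condition.
\item For a vector or matrix, $\|\cdot\|$ is the largest absolute value of an entry.
\item The $j$-fold iterates of $\log$ and $\exp$ are $\log^{(j)}$ and $\exp^{(j)}$. We abbreviate $\ell_j:=\log^{(j)}\lambda$, so that $\ell_0=\lambda$.
\item We write $g(u):=1/(1+e^u)$.
\item The scaled softmax is $[\sigma_S^\lambda(\bm x)]_i=e^{\lambda x_i}/\sum_j e^{\lambda x_j}$. The hardmax $\sigma_H(\bm x)$ is the uniform probability vector on $\arg\max_j x_j$.
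\item A set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is.
\item In error estimates, constants may depend on the network and the domain, but not on $\lambda$, $\epsilon$ or the input.
\end{itemize}

\subsection{Transformer Networks}

We work in the model of~\cite{gu}.

\paragraph{Transformer Block.}
A block of size $(d,k,H,r)$ applies to a matrix $Z$ with $d$ rows, one column per token, first
\[
Z\mapsto Z+\sum_{\eta=1}^H W_O^\eta W_V^\eta Z\,\sigma\big[(W_K^\eta Z)^\top W_Q^\eta Z\big]
\]
and then
\[
Z\mapsto Z+W_2\,\relu(W_1Z+\bm b_1\bm 1^\top)+\bm b_2\bm 1^\top .
\]
Here $W_K^\eta,W_Q^\eta,W_V^\eta,(W_O^\eta)^\top\in\R^{k\times d}$ and $W_1,W_2^\top\in\R^{r\times d}$. The activation $\sigma$ acts on each column, and the entries of its argument are called \emph{scores}.

\paragraph{Transformer Network.}
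An input $X\in\R^{n\times T}$ is padded with a zero column, the \emph{auxiliary token}, to give $\tilde X$. The network applies a positional embedding $A\tilde X+B$, then $L$ blocks, and finally a token-wise linear readout into $\R^m$. The output at the auxiliary token is discarded.

\paragraph{Hardmax--Softmax Pairs.}
One choice of weights gives a \emph{pair} of networks: $\NH$ with $\sigma=\sigma_H$, and $\NS$ with $\sigma=\sigma_S^\lambda$.

\begin{de}[Convergent pair]
The error of a pair on a nonempty compact set $\Omega\subset\R^{n\times T}$ is
\[
\Err(\lambda):=\sup_{X\in\Omega}\|\NS(X)-\NH(X)\|.
\]
The pair is convergent on $\Omega$ if $\Err(\lambda)\to0$ as $\lambda\to\infty$.
\end{de}

Convergence forces $\NH$ to be continuous on $\Omega$. The converse fails: the difference of two attention weights $g(\lambda x)-g(2\lambda x)$ has hardmax counterpart $0$, but does not tend to $0$ uniformly on $[0,1]$.

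Let $\gamma(X)$ be the smallest positive difference between two scores in the same column of the same head when $\NH$ is run on $X$. We set $\gamma(X)=1$ if there is no such difference. The next lemma collects the standard gap estimates (compare~\cite{yang}).

\begin{lem}\label{lem:gap}
Consider a pair with $L$ blocks, a compact set $\Omega$, and $\lambda\ge1$.
\begin{enumerate}
\item[(a)] The hidden states are bounded on $\Omega$ uniformly in $\lambda$, and each softmax block is $\OO(\lambda)$-Lipschitz on bounded sets.
\item[(b)] For $X\in\Omega$, we have $\|\NS(X)-\NH(X)\|\le C\lambda^{L-1}e^{-\lambda\gamma(X)}$.
\item[(c)] The map $\NH$ is affine on each set of a finite semialgebraic partition of $\R^{n\times T}$. There is a finite set $\mathcal Q$ of nonzero polynomials of degree at most two with $\gamma(X)\ge\min_{Q\in\mathcal Q}|Q(X)|$ for all $X$.
\end{enumerate}
\end{lem}

\prf{Proof}
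Part (a) holds because attention forms convex combinations and $\sigma_S^\lambda$ is $\OO(\lambda)$-Lipschitz. On the scores of $\NH$, the two activations differ by $\OO(e^{-\lambda\gamma(X)})$. Hence the discrepancy $\delta_l$ after $l$ blocks satisfies $\delta_0=0$ and $\delta_l\le C\lambda\delta_{l-1}+Ce^{-\lambda\gamma(X)}$, which gives (b).

For (c), partition the inputs by the argmax sets of all columns and the signs of all ReLU arguments. By induction over the blocks, each part is semialgebraic, and on it the hidden states are affine and the scores are polynomials of degree at most two. Let $\mathcal Q$ consist of $1$ and all nonzero differences of these polynomials.
\done

\begin{remark}
The essential supremum used in~\cite{gu} gives the same convergent pairs on a cube, with the same errors. Indeed, if it tends to zero, the continuous maps $\NS$ are uniformly Cauchy, and by Lemma~\ref{lem:gap}(b) their limit is $\NH$ at every point.
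\end{remark}

\section{Uniform Convergence Rates for Transformer Networks}\label{sec:uniform}

We begin with a bound that holds for all weights and all block sizes.

\begin{thm}[Rate of Every Convergent Pair]\label{thm:upper}
Let $\Omega\subset\R^{n\times T}$ be a compact semialgebraic set of dimension $N$. Consider a pair with $L$ blocks that is convergent on $\Omega$, and put $h=N(L-1)$. Then there is $c>0$ such that
\[
\Err(\lambda)\le\big(\log^{(h)}\lambda\big)^{-c}
\]
for all sufficiently large $\lambda$.
\end{thm}

\paragraph{Proof Sketch.}
We follow a worst input $X(\lambda)$ as $\lambda\to\infty$ and examine how fast the arguments of the exponentials in the network grow.

\paragraph{Step 1: A slow rate requires many growth orders.}
Because $X(\lambda)$ is extremal, it can be chosen to solve a nonsingular system of equations. This forces the error to be connected to $\lambda$ by an unbroken chain of exponentials. More precisely, if the bound fails, then each of $\ell_1,\dots,\ell_{h+1}$ is the growth order of a linear combination of exponents from the first $L-1$ blocks.

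\paragraph{Step 2: Each block supplies at most $N$ of them.}
The exponents of a block are semialgebraic functions of $\lambda$, the input and the earlier exponentials. The input has $N$ degrees of freedom, so a block adds at most $N$ iterated logarithms, however many heads it has. Thus $h+1\le N(L-1)$, a contradiction.

\begin{remark}
The constant $c$ and the threshold for $\lambda$ depend on the network and on $\Omega$, and the proof does not estimate them. The height depends only on the depth and on the intrinsic dimension of $\Omega$.
\end{remark}

The next theorem shows that every input coordinate can contribute one logarithm in every block except the last.

\begin{thm}[A Pair with the Slowest Rate]\label{thm:lower}
Let $n,L\ge1$, $T\ge2$, $\Omega=[0,1]^{n\times T}$ and $h=nT(L-1)$. There is a pair with $L$ blocks of size
\[
d=\OO(n),\qquad k=4,\qquad H=n+1,\qquad r=\OO(n)
\]
such that, for all sufficiently large $\lambda$,
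\[
\frac{e^{-2n-6}}{(T+1)^2\,\log^{(h)}\lambda}\;\le\;\Err(\lambda)\;\le\;\frac{6}{\log^{(h)}\lambda}.
\]
The constants in the size are absolute. The weights of the blocks are integers that are bounded by an absolute constant and do not depend on $T$. For $L\ge2$, the first $L-1$ blocks are identical and $\NH$ vanishes on $\Omega$.
\end{thm}

\paragraph{Proof Sketch.}
Put $N=nT$ and $z_0=1$, and let $z_1,\dots,z_N$ be the entries of the input. An attention head that weighs two keys computes one step of the recurrence
\begin{equation}\label{eq:rec}
z_{j+N}=z_{j-1}\,g(\lambda z_j),\qquad j\in[h].
\end{equation}
Because of the lag, a block can perform $N$ steps at once. In the variables $u_j=\lambda z_j$, the recurrence reads backwards as
\begin{equation}\label{eq:back}
u_{j-1}=u_{j+N}\,(1+e^{u_j}),\qquad u_0=\lambda .
\end{equation}
So the forward computation takes only $L-1$ blocks, while its inverse nests $h$ exponentials. If the last $N$ terms are of moderate size, then $u_h$ must be at least of order $\ell_h$. The final block tests these terms and produces an output whose largest value is of order $1/u_h$.

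\begin{remark}
For $L\ge2$, run this network in parallel with any construction of~\cite{gu} of the same depth and add the outputs. The hardmax function is unchanged, while the error becomes of order $1/\ell_h$. The rate is therefore a property of the weights and cannot be read off from the CPWL function that they represent.
\end{remark}

Let $\lambda^*(\epsilon):=\inf\{\lambda_0\ge1:\Err(\lambda)\le\epsilon\text{ for all }\lambda\ge\lambda_0\}$. Inverting the two bounds answers the question in the introduction.

\begin{coro}[Worst-Case Scaling Parameter]
Let $T\ge2$. Every pair with $L$ blocks that is convergent on $[0,1]^{n\times T}$ satisfies
\[
\lambda^*(\epsilon)\le\exp^{(nT(L-1))}\big(\epsilon^{-C}\big)
\]
for some $C>0$ and all small $\epsilon$. Some such pair satisfies
\[
\lambda^*(\epsilon)\ge\exp^{(nT(L-1))}(c/\epsilon)
\]
for some $c>0$ and all small $\epsilon$.
\end{coro}

\section{Polynomial Convergence Rates for Transformer Networks}\label{sec:poly}

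In this section $\Omega=[0,1]^{n\times T}$ and $N=nT$. The slow behavior found above is confined to inputs close to a tie. Such inputs occupy little volume, so every pair converges at a polynomial rate in $L^p$, whether or not it converges uniformly.

\begin{thm}[Sharp Rate in $L^p$]\label{thm:lp}
For every pair and every $1\le p<\infty$,
\[
\|\NS-\NH\|_{L^p(\Omega)}=\OO\Big(\big(\lambda^{-1}\log\lambda\big)^{1/(2p)}\Big).
\]
This order is attained by a pair with two blocks.
\end{thm}

For a uniform estimate, we evaluate the network at several nearby inputs, chosen so that most of them are far from ties, and take the median. Medians and other order statistics were used to remove exceptional regions of ReLU networks by Lu et al.~\cite{lu} and Siegel~\cite{siegel}. Our choice of shifts rests on a dimension count similar to that of Sontag~\cite{sontag}.

\begin{thm}[Uniform Approximation by Shifted Copies]\label{thm:median}
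Suppose that $\NH$ is continuous on $\Omega$, and let $K=2N+3$. There are $Y_1,\dots,Y_K\in\Omega$ and $C>0$ such that, for all $0<\epsilon\le1/2$ and $\lambda\ge C\epsilon^{-2}\log(1/\epsilon)$,
\[
\sup_{X\in\Omega}\Big\|\operatorname*{median}_{i\in[K]}\NS\big((1-\epsilon)X+\epsilon Y_i\big)-\NH(X)\Big\|\le C\epsilon,
\]
where the median is taken entrywise. If the pair has $L$ blocks of size $(d,k,H,r)$, this median is computed by a softmax Transformer with $L+\OO(\log^2K)$ blocks of size
\[
\big(\OO(K(d+m)),\;k,\;KH,\;\OO(K(r+m))\big),
\]
in which only the positional embedding depends on $\epsilon$.
\end{thm}

\begin{remark}
Theorem~\ref{thm:median} does not assume that the original pair is convergent. Hence any hardmax construction of a CPWL function on $\Omega$ yields a fixed softmax architecture that approximates the function uniformly, with bounded weights and a polynomial scaling parameter.
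\end{remark}

\section{Conclusions}\label{sec:concl}

We have determined how slowly a softmax Transformer can converge uniformly to its hardmax counterpart. The worst-case scaling parameter is a tower whose height is the input dimension times the number of blocks after the first. The rate $\OO(1/\lambda)$ of~\cite{gu} is thus a feature of their constructions, and does not follow from uniform convergence. A polynomial rate can always be restored by enlarging the network.

Two questions remain open. The first is whether the exponent $2$ in Theorem~\ref{thm:median} can be lowered to $1$ at comparable size. The second is to find conditions on the weights that are easy to check and that guarantee convergence at a polynomial rate. Our slow example relies on an exact cancellation between two hardmax heads, and such conditions would have to exclude it.

\begin{appendices}

\section{Proof of Theorem \ref{thm:upper}}

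We call a set or function \emph{definable} if it is first-order definable, with real parameters, in $(\R,+,\cdot,\exp)$. By Wilkie's theorem~\cite{wilkie}, every definable subset of $\R$ is a finite union of points and intervals. Consequently, the germs at $+\infty$ of definable functions of $\lambda$ form a field $\mathcal H$, and each germ has an eventually constant sign and a limit in $[-\infty,\infty]$.

By \emph{subanalytic} we always mean globally subanalytic. Subanalytic sets form an o-minimal structure, so they are closed under Boolean operations and projections and admit cell decompositions~\cite{dm96}. Semialgebraic maps are subanalytic, as is the restriction of $\exp$ to a bounded interval. We use the following preparation theorem.

\begin{lem}[\cite{lr}; see also \cite{ds}]\label{lem:prep}
Let $\phi_i$ be finitely many subanalytic functions on a subanalytic set $S\subset\R^q$, $q\ge1$, and write $x=(x',x_q)$. Then $S$ is a finite union of subanalytic sets on each of which
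\[
\phi_i(x)=|x_q-\vartheta(x')|^{r_i}\,c_i(x')\,U_i(x)\qquad\text{for all }i.
\]
Here $r_i\in\Q$, the functions $\vartheta,c_i,U_i$ are subanalytic, $x_q\ne\vartheta(x')$, and $1/2\le U_i\le2$.
\end{lem}

It implies the form of the valuation inequality that we need.

\begin{lem}\label{lem:val}
Let $\phi_0,\dots,\phi_q$ be subanalytic functions on a subanalytic set $S$ of dimension at most $q$. Let $\beta(\lambda)\in S$ be a curve such that each $\phi_i\circ\beta$ is a nonzero element of $\mathcal H$. Then some nontrivial rational linear combination of the germs $\log|\phi_i\circ\beta|$ is bounded.
\end{lem}

\prf{Proof}
Remove the zeros of the $\phi_i$ from $S$. We claim that there are a constant $C$ and finitely many nonzero vectors $\alpha\in\Q^{q+1}$ such that, at each point of $S$, one of them satisfies $|\sum_i\alpha_i\log|\phi_i||\le C$.

For $q=0$ the set $S$ is finite and the claim is clear. For $q\ge1$, cell decomposition allows us to assume $S\subset\R^q$, and it suffices to treat one piece from Lemma~\ref{lem:prep}. Choose linearly independent $\alpha^1,\dots,\alpha^q\in\Q^{q+1}$ orthogonal to $(r_0,\dots,r_q)$. Then $\prod_i|\phi_i|^{\alpha^j_i}$ is within a constant factor of $\psi_j(x'):=\prod_i|c_i(x')|^{\alpha_i^j}$. Applying the induction hypothesis to $\psi_1,\dots,\psi_q$ on the projection of the piece proves the claim.

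Along $\beta$, one of the finitely many vectors works for an unbounded set of $\lambda$. The corresponding combination lies in $\mathcal H$, so it has a limit, and this limit is finite.
\done

\prf{Proof of Theorem \ref{thm:upper}}
The map $\NH$ is semialgebraic by Lemma~\ref{lem:gap}(c), and it is continuous on $\Omega$. The function $\Err$ is definable. If it is eventually zero we are done, so assume that it is eventually positive.

\medskip\noindent\emph{Step 1: An extremal curve.}

Write each column of softmax weights as $e^{a_i}/\sum_je^{a_j}$, where $a_i=\lambda(s_i-\max_js_j)$ and the $s_i$ are the scores. For $\tau>0$, let $F(X,\lambda,\tau)$ be the output obtained when, in the last block only, each $a_i$ is replaced by $\max\{a_i,-2\tau\}$. This changes each $e^{a_i}$ by at most $e^{-2\tau}$, and all denominators are at least $1$. The values are bounded and the remaining layers are Lipschitz, so
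\[
\|F(X,\lambda,\tau)-\NS(X)\|\le C_0e^{-2\tau}\qquad(X\in\Omega),
\]
with $C_0$ independent of $\lambda$ and $\tau$. Fix $\tau_0>0$ with $C_0e^{-\tau_0}\le1/2$.

Let $W_\lambda\subset\R^\nu$ be the set of tuples $w=(\tau,X,\bm a)$ such that
\[
\tau\ge\tau_0,\qquad X\in\Omega,\qquad\|F(X,\lambda,\tau)-\NH(X)\|\ge e^{-\tau},
\]
and $\bm a$ lists all the exponents used in computing $F(X,\lambda,\tau)$. Every point of $W_\lambda$ has $e^{-\tau}\le2\Err(\lambda)$. For large $\lambda$, an input of maximal error gives a point of $W_\lambda$ with $e^{-\tau}=\frac23\Err(\lambda)$. By continuity, the part of $W_\lambda$ where $\tau$ is at most a given number is compact. Thus $W_\lambda$ has a lexicographically least point $w(\lambda)$. This curve is definable, and its first coordinate satisfies
\begin{equation}\label{eq:tau}
\tau(\lambda)=\log(1/\Err(\lambda))+\OO(1)\to\infty .
\end{equation}

For $0\le l\le L$, let $\mathcal A_l$ be the set of coordinates of $w$ that are exponents of the first $l$ blocks. We count $\tau$ as an exponent of block $L$. All exponents of block $L$ are then bounded in absolute value by $2\tau$.

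Let $\mathcal R$ be the ring of functions of $(\lambda,w)$ generated over $\R$ by $\lambda$, the coordinates of $w$, and the $e^a$ with $a\in\mathcal A_L$. It is Noetherian and closed under partial derivatives. The condition $w\in W_\lambda$ is semialgebraic in these generators, so it is a Boolean combination of sign conditions on finitely many elements of $\mathcal R$.

\medskip\noindent\emph{Step 2: The curve solves a nonsingular system.}

Let $\mathcal I\subset\mathcal R$ be the ideal of functions that vanish at $(\lambda,w(\lambda))$ for all large $\lambda$. Since $\mathcal I$ is finitely generated, one threshold for $\lambda$ serves all of its elements. A function outside $\mathcal I$ is eventually nonzero on the curve. We claim that
\begin{equation}\label{eq:nonsing}
\det\frac{\partial(P_1,\dots,P_\nu)}{\partial(w_1,\dots,w_\nu)}\notin\mathcal I\qquad\text{for some }P_1,\dots,P_\nu\in\mathcal I .
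\end{equation}

Let $q$ be maximal such that, for some $P_1,\dots,P_q\in\mathcal I$ and some set $J\subset[\nu]$ of size $q$, the minor $\Delta=\det(\partial P_i/\partial w_j)_{i\in[q],j\in J}$ is not in $\mathcal I$. For $q=0$ we take $\Delta=1$. Suppose that $q<\nu$. For $j\notin J$ and $P\in\mathcal R$, let $\xi_jP$ be the Jacobian determinant of $(P_1,\dots,P_q,P)$ with respect to $((w_i)_{i\in J},w_j)$. Then $\xi_j$ is a vector field with coefficients in $\mathcal R$, and $\xi_j\mathcal I\subset\mathcal I$ by the maximality of $q$.

For fixed large $\lambda$, the equations $P_1=\dots=P_q=0$ define, near $w(\lambda)$, a connected analytic manifold $\Sigma_\lambda$ of dimension $\nu-q$. We have $\xi_jP_i=0$, and $\xi_jw_{j'}=\Delta\,\ind{j=j'}$ for $j,j'\notin J$. So the fields $\xi_j$ form a basis of each tangent space of $\Sigma_\lambda$, if the manifold is taken small enough. For $P\in\mathcal I$, all iterated derivatives of $P$ along these fields lie in $\mathcal I$ and so vanish at $w(\lambda)$. By analyticity,
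\begin{equation}\label{eq:vanish}
\text{every }P\in\mathcal I\text{ vanishes on }\Sigma_\lambda .
\end{equation}
Each of the finitely many functions that define $W_\lambda$ either lies in $\mathcal I$ or has a constant nonzero sign near $w(\lambda)$. After shrinking $\Sigma_\lambda$, we therefore have $\Sigma_\lambda\subset W_\lambda$.

We show by induction on $i$ that $w_i$ is constant on $\Sigma_\lambda$ for all large $\lambda$. If this holds for $w_1,\dots,w_{i-1}$, then lexicographic minimality implies that $w_i$ attains its minimum on $\Sigma_\lambda$ at $w(\lambda)$. Hence $\xi_jw_i\in\mathcal I$ for every $j\notin J$, and $w_i$ is constant by \eqref{eq:vanish}. Thus $\Sigma_\lambda$ is a point. This contradicts $q<\nu$ and proves \eqref{eq:nonsing}.

\medskip\noindent\emph{Step 3: Two dimension bounds.}

We identify each coordinate of $w$ with its germ along the curve. For $0\le l<L$, let $\mathcal K_l\subset\mathcal H$ consist of the germs that are semialgebraic functions of $(\lambda,X,(e^a)_{a\in\mathcal A_l})$. Let $\mathcal K_L$ consist of those that are semialgebraic functions of $(\lambda,w,(e^a)_{a\in\mathcal A_L})$. Each $\mathcal K_l$ is a real vector space, and the layered structure of the network gives
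\begin{equation}\label{eq:layers}
\mathcal A_{l+1}\subset\mathcal K_l\quad(0\le l\le L-2),\qquad\mathcal A_L\subset\mathcal K_L .
\end{equation}
In the real vector space of germs modulo bounded germs, define
\[
V_l:=\operatorname{span}\mathcal A_l,\qquad\Lambda_l:=\operatorname{span}\{\log|\phi|:0\ne\phi\in\mathcal K_l\}.
\]
Since $a=\log e^a$, we have $V_l\subset\Lambda_l$. We claim that
\begin{equation}\label{eq:dim}
\dim\Lambda_l\le\dim V_l+N+1\quad(0\le l<L),\qquad\dim\Lambda_L\le\dim V_L+1 .
\end{equation}

Going through the blocks in order, choose exponents $b_1,b_2,\dots$ and numbers $0=\rho_0\le\dots\le\rho_L$ so that $b_1,\dots,b_{\rho_l}\in\mathcal A_l$ form a basis of the \emph{rational} span of $\mathcal A_l$ modulo bounded germs. Put $y_i=e^{b_i}$. For each $a\in\mathcal A_l$ there are rationals $q_{a,i}$, zero for $i>\rho_l$, such that $a-\sum_iq_{a,i}b_i$ eventually stays in a fixed interval $(-C,C)$. We have
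\begin{equation}\label{eq:subst}
e^a=\prod_iy_i^{q_{a,i}}\cdot\exp\Big(a-\sum_iq_{a,i}b_i\Big),
\end{equation}
and the right-hand side uses $\exp$ only on $(-C,C)$.

Let $l<L$. By induction on $l$, using \eqref{eq:layers} and \eqref{eq:subst}, each element of $\mathcal K_l$ is a subanalytic function evaluated along the curve $(\lambda,X,y_1,\dots,y_{\rho_l})$. This curve lies in $\R\times\Omega\times(0,\infty)^{\rho_l}$, which has dimension $N+1+\rho_l$. By Lemma~\ref{lem:val}, the rational span of the $\log|\phi|$, $0\ne\phi\in\mathcal K_l$, has at most this dimension modulo bounded germs. It is therefore spanned by $b_1,\dots,b_{\rho_l}$ and at most $N+1$ further elements. Passing to real spans gives the first bound in \eqref{eq:dim}.

For $l=L$, treat $y=(y_1,\dots,y_{\rho_L})$ as independent variables and substitute \eqref{eq:subst} into the functions $P_i$ of \eqref{eq:nonsing}. The resulting functions $\tilde P_i(\lambda,w,y)$ are analytic and subanalytic on the open set where all $y_i>0$ and all $|a-\sum_iq_{a,i}b_i|<C$. They satisfy $\tilde P_i(\lambda,w,e^b)=P_i(\lambda,w)$ identically. By the chain rule and \eqref{eq:nonsing}, their differentials are independent along the curve $(\lambda,w,e^b)$.

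So this curve lies in the subanalytic set where $\tilde P_1,\dots,\tilde P_\nu$ vanish with independent differentials, which is a manifold of dimension $1+\rho_L$. By \eqref{eq:subst}, each element of $\mathcal K_L$ is a subanalytic function evaluated along this curve. Lemma~\ref{lem:val} now gives the second bound in the same way as the first.

\medskip\noindent\emph{Step 4: Counting growth orders.}

Two unbounded germs have the same \emph{order} if their ratio has a finite nonzero limit. For a finite-dimensional space $U$ of germs modulo bounded germs, let $\operatorname{ord}U$ be the set of orders of its nonzero elements. Then
\begin{equation}\label{eq:ord}
|\operatorname{ord}U|=\dim U .
\end{equation}
Indeed, elements of distinct orders are independent, so there are at most $\dim U$ orders. If two elements of a basis have the same order, subtracting a real multiple of one from the other lowers its order. Repeating this produces a basis with distinct orders. We write $\ell_j\in\operatorname{ord}U$ if the order of $\ell_j$ belongs to $\operatorname{ord}U$, and we put
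\[
J_l:=\{j\ge1:\ell_j\in\operatorname{ord}V_l\}.
\]

We first bound $|J_{L-1}|$. Let $0\le l\le L-2$ and $j\in J_{l+1}$. By \eqref{eq:layers}, some $v\in\mathcal K_l$ has the order of $\ell_j$, so $\ell_{j+1}=\log|v|+\OO(1)$ lies in $\Lambda_l$. Also $\ell_1=\log\lambda\in\Lambda_l$. Thus $\Lambda_l$ contains at least $|J_{l+1}|+1$ of the germs $\ell_1,\ell_2,\dots$, which have distinct orders. By \eqref{eq:dim} and \eqref{eq:ord}, at most $N+1$ orders of $\Lambda_l$ are missing from $V_l$. Hence $|J_{l+1}|\le|J_l|+N$. Since $J_0=\emptyset$,
\begin{equation}\label{eq:count}
|J_{L-1}|\le N(L-1)=h .
\end{equation}

The germ $\tau/\ell_{h+1}$ has a limit in $[0,\infty]$. If the limit is not zero, then \eqref{eq:tau} gives $\Err\le\ell_h^{-c}$ eventually for some $c>0$, as required. Suppose instead that $\tau=o(\ell_{h+1})$.

The space $V_L$ is nonzero, because it contains $\tau$. Let $v$ be an unbounded linear combination of $\mathcal A_L$ of smallest order. Then $\log|v|\in\Lambda_L$ is unbounded, and its order is smaller than every order of $V_L$. By \eqref{eq:dim} and \eqref{eq:ord}, it is the \emph{only} order of $\Lambda_L$ missing from $V_L$. So every element of $\Lambda_L$ that grows faster than $\tau$ has its order in $\operatorname{ord}V_L$.

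Now $\ell_1\in\Lambda_L$. If $\ell_j\in\Lambda_L$ and $j\le h+1$, then $\ell_j$ grows faster than $\tau$, so some linear combination $v_j$ of $\mathcal A_L$ has the order of $\ell_j$. It follows that $\ell_{j+1}=\log|v_j|+\OO(1)\in\Lambda_L$. By induction we obtain $v_1,\dots,v_{h+1}$. The exponents of block $L$ are $\OO(\tau)=o(\ell_j)$, so deleting them from $v_j$ does not change its order. Therefore $\{1,\dots,h+1\}\subset J_{L-1}$, which contradicts \eqref{eq:count}.
\done

\section{Proof of Theorem \ref{thm:lower}}

For $L=1$, use one head whose score and value at each key both equal the first input coordinate of that key. Since $ue^{-\lambda u}\le1/(e\lambda)$ for $u\ge0$, the error is at most $T/(e\lambda)$. If that coordinate is $1/\lambda$ at one token and $0$ at the others, the error is $T/((e+T)\lambda)$. Dividing the readout by $T$ gives the stated bounds.

From now on, let $L\ge2$ and $N=nT$, so that $h\ge N\ge2$. We first analyze an explicit function and then realize it by a Transformer.

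Put $z_0=1$ and $z_{(t-1)n+i}=X_{i,t}$. Define $z_{N+1},\dots,z_{h+N}\in[0,1]$ by \eqref{eq:rec}, and let $u_j=\lambda z_j$. Set
\[
\kappa=g(u_h),\qquad\theta=\tanh\frac{u_{h-1}u_h}{2\lambda},\qquad M=u_{h+N}=\kappa u_{h-1},\qquad S_t=\sum_{i=1}^nu_{h+(t-1)n+i},
\]
and
\[
P=S_T+\lambda\theta(\kappa+\theta),\qquad R=1+\sum_{t=1}^{T-1}e^{S_t}.
\]
Define
\begin{equation}\label{eq:G}
G_\lambda(X):=\frac1{R+e^P}-\frac1{R+e^{P+M}}=\frac{e^P(e^M-1)}{(R+e^P)(R+e^{P+M})}\ge0 .
\end{equation}

\begin{lem}\label{lem:G}
For all sufficiently large $\lambda$,
\[
\frac{e^{-2n-4}}{2(T+1)^2\,\ell_h}\le\sup_{X\in\Omega}G_\lambda(X)\le\frac5{\ell_h}.
\]
\end{lem}

\prf{Proof}
\emph{Upper bound.} By \eqref{eq:G},
\[
G_\lambda\le\frac{1-e^{-M}}{R+e^P}\le\frac{\min\{1,M\}}{R+e^P}.
\]
It suffices to consider inputs with $G_\lambda\ge1/\ell_h$. For these, $R+e^P\le\ell_h$, and therefore
\begin{equation}\label{eq:small}
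u_j\le\ell_{h+1}\quad(h<j\le h+N),\qquad\lambda\theta^2\le\ell_{h+1}.
\end{equation}
In particular, $\theta\le1/2$ for large $\lambda$. Since $\tanh x\ge x/2$ whenever $0\le\tanh x\le1/2$, we get $P\ge\lambda\theta\kappa\ge Mu_h/4$.

Let $\mu_j=\max\{u_j,\dots,u_{h+N}\}$. By \eqref{eq:back}, $\mu_{j-1}\le\mu_j(1+e^{\mu_j})\le e^{2\mu_j}$ for $j\in[h]$. As $\mu_0\ge\lambda$, induction gives $\mu_j\ge\ell_j/3$ for $j\le h$ and large $\lambda$. Together with \eqref{eq:small} and $\ell_{h+1}<\ell_h/3$, this yields $u_h\ge\ell_h/3$. Hence
\[
G_\lambda\le Me^{-Mu_h/4}\le\frac4{e\,u_h}\le\frac5{\ell_h}.
\]

\emph{Lower bound.} For $v\ge1$, set
\[
u_h=v,\qquad u_{h+1}=\dots=u_{h+N-1}=1,\qquad u_{h+N}=1/v,
\]
and define $u_{h-1},\dots,u_0$ by $u_{j-1}=u_{j+N}(1+e^{u_j})$. Then $u_{h-1}\ge e^v/v\ge e^{v/2}\ge v$. By downward induction, all terms except $u_{h+N}$ are at least $1$, and $u_{j-1}\ge e^{u_j}$ for $1\le j<h$. Thus $u_0\ge u_1\ge\dots\ge u_h$.

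The number $u_0$ depends continuously on $v$ and tends to infinity with $v$. So for every large $\lambda$ we can choose $v$ with $u_0=\lambda$. Since $N\le h$, the numbers $z_j=u_j/\lambda$, $j\in[N]$, form an input in $\Omega$, and on this input \eqref{eq:rec} reproduces the chosen sequence.

We have $u_j\le\ell_j$ for $j<h$. Hence $v\le2\ell_h$ and, because $h\ge2$, also $u_{h-1}u_h\le\ell_1^2$. From $\tanh x\le x$ we obtain, for large $\lambda$,
\[
\lambda\theta\kappa\le\frac{Mu_h}2=\frac12,\qquad\lambda\theta^2\le\frac{\ell_1^4}{4\lambda}\le\frac12 .
\]
Thus $S_t\le n$, $P\le n+1$ and $M\le1$. In the last expression of \eqref{eq:G}, each factor of the denominator is at most $(T+1)e^{n+2}$, and the numerator is at least $M=1/v\ge1/(2\ell_h)$.
\done

\prf{Proof of Theorem \ref{thm:lower}}
We construct a pair such that, uniformly on $\Omega$, the output of $\NS$ is within $\OO(\lambda^{L-1}e^{-\lambda})$ of $G_\lambda$ at token $T$ and of $0$ at the other tokens, while $\NH=0$. The theorem then follows from Lemma~\ref{lem:G}.

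\medskip\noindent\emph{Step 1: Positional embedding.}

Number the tokens $0,\dots,T$, where $0$ is the auxiliary token. Let $t^-$ be the cyclic predecessor of $t$ in $[T]$, and let $0^-=0$. Token $t$ receives the positional coordinates
\[
1,\quad t,\quad t^2,\quad t^-,\quad(t^-)^2,\quad\ind{t=0},\quad\ind{t=1},\quad\ind{t=T},
\]
which are never changed. It also has data coordinates $y_0,\dots,y_n,\hat\kappa,\hat\theta$, and $\OO(n)$ scratch coordinates that are zero at the start of each block. The intended state after $l$ blocks, $0\le l\le L-1$, has
\begin{equation}\label{eq:state}
y_i(t)=z_{lN+(t-1)n+i}\quad(i\in[n],\ t\in[T]),\qquad y_0(T)=z_{lN}.
\end{equation}
In this state all data coordinates lie in $[0,1]$ and vanish at token $0$, and $y_0,\hat\kappa,\hat\theta$ vanish at every token other than $T$. The embedding produces this state for $l=0$, with $\hat\kappa=\hat\theta=0$.

\medskip\noindent\emph{Step 2: The first $L-1$ blocks.}

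For $i=1$ put $\pi_i(t)=t^-$ and $i^*=n$. For $2\le i\le n$ put $\pi_i(t)=t$ and $i^*=i-1$. For query $t$ and key $s$, the heads are as follows.
\[
\begin{array}{c|c|c}
\text{head}&\text{score}&\text{value}\\\hline
i\in[n]&-2(s-\pi_i(t))^2\,\ind{s\ne0}+y_i(t)\,\ind{s=0}&\big(y_{i^*}(s),\,y_0(s),\,\ind{s\ne0}\big)\\[1mm]
n+1&-2(s-\pi_n(t))^2\,\ind{s\ne0}+y_n(t)\,y_{n^*}(s)&\ind{s\ne0}
\end{array}
\]
The first term of each score is the usual quadratic lookup (see~\cite{yang}). It is the inner product of $(\ind{s\ne0},s,s^2)$ with $(-2\pi^2,4\pi,-2)$, where $\pi$ is the relevant $\pi_i(t)$, so head size $4$ suffices. The heads write to separate scratch coordinates.

In the intended state, for a query $t\in[T]$, key $0$ has a nonnegative score, and every key other than $0$ and $\pi$ has score at most $-1$. Ignoring those keys changes the output by $\OO(e^{-\lambda})$. Up to this error, head $i\in[n]$ returns
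\[
g(\lambda y_i(t))\cdot\big(y_{i^*}(\pi_i(t)),\,y_0(\pi_i(t)),\,1\big).
\]
Let $j=lN+(t-1)n+i$. By \eqref{eq:state}, the first component equals $z_{j-1}g(\lambda z_j)=z_{j+N}$ when $(t,i)\ne(1,1)$, and the second component equals $z_{j+N}$ when $(t,i)=(1,1)$. Since $T\ge2$, head $n+1$ returns at token $T$, up to the same error, the number
\[
\omega=1-g\big(\lambda z_{(l+1)N-1}\,z_{(l+1)N}\big).
\]

The feedforward layer erases all data and scratch coordinates, using $\relu(-x)-\relu(x)=-x$. At the same time it writes $z_{j+N}$ into $y_i(t)$ for $t\in[T]$. At token $T$ it also writes the old $y_n$ into $y_0$, the third component of head $n$ into $\hat\kappa$, and $2\omega-1$ into $\hat\theta$.

Each write has the form $\relu(x+f-1)$, where $x\le1$ is the number to be written and the flag $f\in\{0,1\}$ is linear in the positional coordinates. This gives $0$ where $f=0$. Where $f=1$ we have $x\ge0$, so it gives $x$. The layer has width $\OO(n)$ and produces \eqref{eq:state} for $l+1$. After $L-1$ blocks, $\hat\kappa(T)=\kappa$ and $\hat\theta(T)=\theta$, because $1-2g(u)=\tanh(u/2)$.

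\medskip\noindent\emph{Step 3: The last block.}

Use two heads with value $\ind{s=0}$. The first has score
\[
\sum_{i=1}^ny_i(s)+\hat\theta(s)\big(\hat\kappa(t)+\hat\theta(t)\big),
\]
and the second has this score plus $\ind{s=T}\,y_n(t)$. In the intended state, their outputs at token $T$ are $1/(R+e^P)$ and $1/(R+e^{P+M})$. The feedforward layer multiplies both outputs by the flag $\ind{t=T}$ as in Step 2, and the readout takes their difference.

\medskip\noindent\emph{Step 4: The two activations.}

Each softmax block maps an intended state to within $\OO(e^{-\lambda})$ of the next one. By Lemma~\ref{lem:gap}(a), the accumulated error is $\OO(\lambda^{L-1}e^{-\lambda})$, as claimed.

Under hardmax, the ignored keys have weight exactly zero, and Step 2 holds with $g(\lambda z)$ replaced by $\frac12\ind{z=0}$. So the data coordinates stay in $[0,1]$. In the last block, all scores at query $T$ are nonnegative and key $0$ has score $0$. Each head therefore returns $1/(T+1)$ if all of its scores vanish, and $0$ otherwise. The second head adds $y_n(T)$ to a score that is already at least $y_n(T)$, so the same scores vanish in both heads. Their outputs agree, and $\NH=0$ on $\Omega$.

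The statements about the size and the weights can be read off from the construction.
\done

\section{Proofs of Section \ref{sec:poly}}

\prf{Proof of Theorem \ref{thm:lp}}
Let $\mathcal Q$ be as in Lemma~\ref{lem:gap}(c). For $Q\in\mathcal Q$ and small $\delta$, the set $\{X\in\Omega:|Q(X)|\le\delta\}$ has volume $\OO(\sqrt\delta)$. If $Q$ is constant, the set is empty. Otherwise, choose a direction in which the top-degree part of $Q$ does not vanish. On every line in this direction, $Q$ has degree one or two and a fixed nonzero leading coefficient, so the bound follows from Fubini's theorem.

Take $\delta=L\lambda^{-1}\log\lambda$. Outside a set of volume $\OO(\sqrt\delta)$ we have $\gamma(X)\ge\delta$, and Lemma~\ref{lem:gap}(b) gives error $\OO(1/\lambda)$. On that set the error is bounded. This proves the upper bound.

For sharpness, let $x=X_{1,1}$. Use the quadratic lookup from the previous appendix to make token $1$ weigh only itself and the auxiliary token. In the first block, give these keys the scores $x^2$ and $0$, and store the weight $y$ of the auxiliary token. In the second block, give them the scores $0$ and $y$, and output the weight of token $1$. The softmax output is
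\[
g\big(\lambda g(\lambda x^2)\big)+\OO(\lambda e^{-\lambda}),
\]
while the hardmax output is $1/2$ for $x>0$. If $x^2\le(\log\lambda)/(2\lambda)$, then $\lambda g(\lambda x^2)\ge\sqrt\lambda/2$, so the softmax output is at most $1/4$ for large $\lambda$. The error is thus at least $1/4$ on a set of volume $\sqrt{(\log\lambda)/(2\lambda)}$.
\done

\prf{Proof of Theorem \ref{thm:median}}
By Lemma~\ref{lem:gap}(c) and continuity, the restriction of $\NH$ to a segment in $\Omega$ is continuous and piecewise affine, with pieces drawn from a fixed finite list of affine maps. Hence $\NH$ is Lipschitz on $\Omega$.

For $Q\in\mathcal Q$, $X\in\Omega$ and $0<\epsilon\le1/2$, consider the polynomial
\[
Q_{X,\epsilon}(Y):=Q\big((1-\epsilon)X+\epsilon Y\big).
\]
Its top-degree part is $\epsilon^{\deg Q}$ times that of $Q$. So its coefficient vector satisfies $\|Q_{X,\epsilon}\|\ge c_1\epsilon^2$ for some $c_1>0$. Let $\mathcal P$ be the closure of the set of all tuples
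\[
\big(Q_{X,\epsilon}/\|Q_{X,\epsilon}\|\big)_{Q\in\mathcal Q},\qquad X\in\Omega,\quad0<\epsilon\le1/2 .
\]
Semialgebraic images and closures do not increase dimension, so $\mathcal P$ is a compact semialgebraic set of dimension at most $N+1$.

For $P=(P_Q)_Q\in\mathcal P$, put $\Pi_P(Y)=\min_Q|P_Q(Y)|$. Each $P_Q$ is nonzero, so the zero set of $\Pi_P$ has dimension at most $N-1$. The $(N+2)$-tuples of points at all of which some single $\Pi_P$ vanishes therefore form a semialgebraic set of dimension at most
\[
(N+1)+(N+2)(N-1)=N(N+2)-1 .
\]
This set has measure zero in $\R^{N(N+2)}$. So we can choose $Y_1,\dots,Y_K\in\Omega$ such that no $\Pi_P$ vanishes at $N+2$ of them. The $(N+2)$-th smallest of the numbers $\Pi_P(Y_1),\dots,\Pi_P(Y_K)$ is then a positive continuous function on $\mathcal P$, and hence is at least some $c_2>0$.

Put $c_3=c_1c_2$. For every $X$ and $\epsilon$, at least $K-(N+1)=N+2$ of the points $X_i=(1-\epsilon)X+\epsilon Y_i\in\Omega$ satisfy $\gamma(X_i)\ge c_3\epsilon^2$. At these points, Lemma~\ref{lem:gap}(b) and the Lipschitz property give
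\[
\|\NS(X_i)-\NH(X)\|\le C_1\lambda^{L-1}e^{-c_3\lambda\epsilon^2}+C_1\epsilon\le C_2\,\epsilon^{-2(L-1)}e^{-c_3\lambda\epsilon^2/2}+C_1\epsilon .
\]
This is $\OO(\epsilon)$ when $\lambda\ge C\epsilon^{-2}\log(1/\epsilon)$ with $C$ large enough. These points form a strict majority, so the entrywise median obeys the same bound.

It remains to realize the median. The map $X\mapsto(1-\epsilon)X+\epsilon Y_i$ can be absorbed into the positional embedding, and the $K$ copies run on disjoint coordinates with separate heads. One more block writes their readouts into $Km$ fresh coordinates. A residual feedforward layer performs comparisons
\[
(a,b)\mapsto\big(a-\relu(a-b),\;b+\relu(a-b)\big)
\]
on disjoint pairs of coordinates. Batcher's network~\cite{batcher} sorts $K$ numbers with $\OO(\log^2K)$ layers of such comparisons. We apply it to each output coordinate, in blocks with zero attention weights, and read out the middle entry.
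\done

\end{appendices}

\end{document}
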